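\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\qquad$\Box$\medskip}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\R}{{\mathscr R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lge}{\succcurlyeq}

\begin{document}

\begin{center}
{\LARGE How high the degree of a polynomial general solution\\[3pt]
of a linear matrix inequality must be}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Tian wrote all solutions of each of the inequalities
$$
AXB\lge C,\qquad AXA^*\lge B,\qquad AX+(AX)^*\lge B
$$
as a quadratic polynomial in arbitrary matrices. We determine how far such formulas extend when any number of parameters is allowed. If a system of linear matrix inequalities of total order $m\ge3$ has a polynomial general solution, then it has one of degree at most $3\cdot2^{m-1}$, and for every such $m$ an explicit inequality needs exactly this degree. Among systems of inequalities $A_iXB_i\lge C_i$ of order at most $m$ that have a polynomial general solution, the degree needed in the worst case is $2$ for one inequality, between $m$ and $6m$ for two, and exponential in $m$ for three.

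\section{Introduction}

We use the following notation.
\begin{enumerate}
\item[] $\CC^{m\times n}$ and $\CC^m_{\rm H}$ are the spaces of complex $m\times n$ matrices and of Hermitian matrices of order $m$. Both are regarded as real Euclidean spaces, so a polynomial in a matrix is a polynomial in the real and imaginary parts of its entries.

\item[] $A^*$, $A^\dag$ and $\R(A)$ are the conjugate transpose, the Moore--Penrose inverse and the range of $A$.

\item[] $A\lge B$ ($A\succ B$) means that $A-B$ is Hermitian and positive semidefinite (definite).

\item[] $N_k$ is the $k\times k$ matrix with ones just below the diagonal and zeros elsewhere, and $e_j$ is the $j$th unit vector.

\item[] $|x|$ is the Euclidean norm, and $\BB(p,t)$ is the closed ball with center $p$ and radius $t$.

\item[] $c$ and $K$ are positive constants that may change from line to line.
\end{enumerate}

Tian \cite{T} found the general solutions of the three linear matrix inequalities (LMIs)
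\begin{equation}
AXB\lge C,\qquad AXA^*\lge B\ \ (X=X^*),\qquad AX+(AX)^*\lge B. \label{three}
\end{equation}
For example, by \cite[Theorem 3.1(a)]{T}, the solutions of a feasible inequality $AXB\lge C$ are exactly the matrices
\begin{equation}
X=\widehat X+GUU^*H+W-A^\dag AWBB^\dag, \label{tian}
\end{equation}
where $\widehat X,G,H$ are fixed matrices built from $A,B,C$, and $U,W$ are arbitrary. Such a formula turns any problem over the solution set into an unconstrained one. Tian's paper ends by proposing to solve further LMIs analytically, including simultaneous ones.

The formulas for all three inequalities are polynomials of degree at most two in parameters that are subject to no condition. Accordingly, a {\it polynomial general solution} of a system with nonempty solution set $S\subseteq\RR^n$ is a polynomial map $F:\RR^N\to\RR^n$ with $F(\RR^N)=S$. We write $\delta(S)$ for the least degree of such a map over all $N$, and put $\delta(S)=\infty$ if there is none. The coefficients of $F$ may depend on the data in any way. A lower bound for $\delta(S)$ therefore applies whatever generalized inverses, square roots or decompositions of the data are used.

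\medskip
\noindent{\bf Problem.}\ How large can a finite $\delta(S)$ be for an LMI of a given order? How large can it be when two or three inequalities $A_iXB_i\lge C_i$ are imposed on the same unknown?
\medskip

We answer the first question exactly for all orders $m\ge3$ (Theorems \ref{upper} and \ref{sharp}). The largest finite value of $\delta(S)$ is $3\cdot2^{m-1}$, and it is attained by
\begin{equation}
L_m(x)=\begin{bmatrix}
1&x_1&x_2&\cdots&x_{m-1}\\
x_1&x_2&x_1&\cdots&x_1\\
x_2&x_1&x_3&\cdots&x_1\\
\vdots&\vdots&\vdots&\ddots&\vdots\\
x_{m-1}&x_1&x_1&\cdots&x_m
\end{bmatrix}\lge0,\qquad x\in\RR^m. \label{Lm}
\end{equation}
Here every entry outside the first row, the first column and the diagonal equals $x_1$.

For the second question, let $\Delta_k(m)$ be the largest finite value of $\delta(S)$ over feasible systems of at most $k$ inequalities
\begin{equation}
A_iXB_i\lge C_i, \label{system}
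\end{equation}
where each $C_i$ is Hermitian of order at most $m$ and $X$ is a complex matrix of any size. Theorem \ref{count} shows that
$$
\Delta_1(m)=2,\qquad m\le\Delta_2(m)\le6m,\qquad
2^{\lfloor m/3\rfloor+1}\le\Delta_3(m)\le3\cdot2^{3m-1}\quad(m\ge3).
$$
Thus no formula of bounded degree extends (\ref{tian}) even to two inequalities. The upper bounds beyond the first come from Theorem \ref{factor}, which determines $\delta(S)$ within a factor of $3$ for convex semialgebraic sets. They use many parameters, and we do not bound their number.

The closest earlier work concerns polynomial images of Euclidean spaces. Fernando, Gamboa and Ueno \cite{FGU} proved that an $n$-dimensional convex polyhedron is a polynomial image of $\RR^n$ if and only if its recession cone is $n$-dimensional. They record the obstruction given by bounded projections, which we also use, and they ask for estimates of the least degree; see also \cite[Section 1.1]{FU}. Those papers keep the number of parameters small, whereas we keep the degree small.

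Exponential degrees are to be expected from Khachiyan's system $x_{j+1}\ge x_j^2$. Pataki and Touzov \cite{PT} showed how chains of this kind arise in strictly feasible LMIs, using facial reduction \cite{BW}. The squaring chain in (\ref{Lm}) and the induction in Lemma \ref{chain} follow these ideas. They concern the size of individual solutions, while an upper bound for $\delta(S)$ requires a map that reaches every solution, including the singular boundary points, without leaving $S$. Two such points are responsible for the factor $3$ in (\ref{Lm}).

Section 2 collects standard facts. Section 3 constructs general solutions of nearly least degree. Sections 4 and 5 treat the two questions of the Problem, and Section 6 lists what remains open.

\section{Preliminaries}

Constant polynomials, including zero, are given degree $0$.

\begin{lemma}\label{poly}
Let $p$ and $q$ be real polynomials on $\RR^N$.
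\begin{enumerate}
\item[{\rm(a)}] If $0\le p\le q$, then $\deg p\le\deg q$.
\item[{\rm(b)}] If $p$ is nonconstant and bounded below, then it is unbounded above and has even degree.
\item[{\rm(c)}] If $\deg p\le2$, then $p$ has at most one critical value, and it attains its infimum if it is bounded below.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b), restrict to a line through $0$ on which the leading form of $p$ is not zero. For (c), diagonalize the quadratic part and complete the squares.
\end{proof}

Call a nonempty set {\it wide} if every real affine function that is bounded on it is constant on it. By Lemma \ref{poly}(b), a set with $\delta(S)<\infty$ is wide.

\begin{lemma}\label{wide}
Suppose that $S\subseteq\RR^n$ contains every point $x$ in which each $x_j$ exceeds a threshold depending only on $x_1,\dots,x_{j-1}$. Then every nonzero linear function is unbounded on $S$. In particular, $S$ is wide and no coordinate is constant on it.
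\end{lemma}

\begin{proof}
Let $x_j$ be the last coordinate occurring in the function. Fix admissible values of the earlier coordinates, let $x_j\to\infty$, and choose the later coordinates above their thresholds.
\end{proof}

\begin{lemma}[{\cite[Sections 2.6 and 3.3]{BCR}}]\label{semi}
Semialgebraic sets and functions have the following properties.
\begin{enumerate}
\item[{\rm(a)}] Every semialgebraic subset of $\RR^n$ is a finite union of sets
\begin{equation}
T=\{x: p(x)=0,\ q_1(x)>0,\dots,q_l(x)>0\}, \label{piece}
\end{equation}
where $p:\RR^n\to\RR^r$ $(r\ge0)$ and the $q_i$ are polynomial, and the Jacobian matrix $p'(x)$ has rank $r$ on $T$.
\item[{\rm(b)}] A locally bounded semialgebraic function $\psi$ on $\RR^k$ satisfies $|\psi(y)|\le K(1+|y|^2)^l$ for some integer $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) it suffices to treat an irreducible algebraic set $Z$. By generic smoothness there are $p$ and $q$, with $q$ not identically zero on $Z$, such that $Z\cap\{q\ne0\}=\{p=0,\ q^2>0\}$ and $p'$ has full row rank on this set. The remainder $Z\cap\{q=0\}$ has smaller dimension, so induction applies. In (b), $t\mapsto\sup_{|y|\le t}|\psi(y)|$ is a semialgebraic function of one variable and hence has polynomial growth.
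\end{proof}

The next lemma is a form of the consistency condition for a pair of matrix equations, which goes back to Mitra \cite{Mi}.

\begin{lemma}\label{pair}
Let $A_i\in\CC^{m_i\times p}$ and $B_i\in\CC^{q\times m_i}$, $i=1,2$. There are matrices $P_i,Q_i$ such that the equations $A_iXB_i=Y_i$, $i=1,2$, have a common solution if and only if
$$
\R(Y_i)\subseteq\R(A_i),\quad \R(Y_i^*)\subseteq\R(B_i^*)\quad(i=1,2),\qquad P_1Y_1Q_1^*=P_2Y_2Q_2^*.
$$
\end{lemma}

\begin{proof}
Under the range conditions, the $i$th equation prescribes the form $(u,v)\mapsto u^*Xv$ on $\R(A_i^*)\times\R(B_i)$. Any two subspaces are spanned by subsets of a common basis. Hence the two prescriptions have a common extension if and only if they agree on
$(\R(A_1^*)\cap\R(A_2^*))\times(\R(B_1)\cap\R(B_2))$. Choose $P_i,Q_i$ so that the columns of $A_1^*P_1^*=A_2^*P_2^*$ span the first intersection and those of $B_1Q_1^*=B_2Q_2^*$ span the second.
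\end{proof}

\begin{lemma}[Kronecker; {\cite[Chapter XII]{Ga}}]\label{kron}
For complex matrices $G,H$ of the same size there are nonsingular $U,V$ such that $(UGV,UHV)$ is a direct sum of pairs of the following kinds:
\begin{enumerate}
\item[{\rm(i)}] $([I_{k-1},0],\,[0,I_{k-1}])$, of size $(k-1)\times k$;
\item[{\rm(ii)}] $([I_k,0]^*,\,[0,I_k]^*)$, of size $(k+1)\times k$;
\item[{\rm(iii)}] $(I_k,\,\lambda I_k+N_k)$ with $\lambda\notin\RR$;
\item[{\rm(iv)}] $(I_k,\,\lambda I_k+N_k)$ with $\lambda\in\RR$, or $(N_k,\,I_k)$.
\end{enumerate}
Blocks with no rows or no columns are allowed.
\end{lemma}

Finally, the equation $N_kY=YN_k^*$ reads $Y_{i-1,j}=Y_{i,j-1}$, where entries with an index $0$ are zero. Its Hermitian solutions are therefore the real Hankel matrices
\begin{equation}
Y=[y_{i+j}]_{i,j=1}^k,\qquad y_s=0\ \ (s\le k),\qquad y_{k+1},\dots,y_{2k}\in\RR. \label{hankel}
\end{equation}
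Put $r=\lfloor k/2\rfloor$. The leading submatrix of $Y$ of order $r$ is zero. For $i>r$, the leading submatrix of order $i$ involves only the $y_s$ with $s\le2i$, and $y_{2i}$ occurs only as its last diagonal entry.

\section{Polynomial general solutions of convex semialgebraic systems}

We first construct a map that covers $S$ on the zero set of some equations and whose distance from $S$ is at most the square of their residual. Trading inequalities for equations in more variables goes back to Motzkin \cite{Mo}; the square is gained by a Newton step.

\begin{lemma}\label{newton}
Let $S\subseteq\RR^n$ be nonempty and semialgebraic. There are polynomial maps $P$ and $g$ on some $\RR^k$ such that
\begin{equation}
P(\{g=0\})=S,\qquad \dist(P(y),S)\le|g(y)|^2\quad(y\in\RR^k). \label{Pg}
\end{equation}
\end{lemma}

\begin{proof}
Consider a nonempty set $T$ of the form (\ref{piece}). For $y=(x,W,u)\in\RR^n\times\RR^{n\times r}\times\RR^l$, put
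$$
P(y)=x-Wp(x),\qquad
g(y)=\big(p(x),\ I_r-p'(x)W,\ u_1^2q_1(x)-1,\dots,u_l^2q_l(x)-1\big).
$$
Then $P(\{g=0\})=T$. Near a zero of $g$, Taylor's formula gives
$$
p(P(y))=(I_r-p'(x)W)p(x)+O(|p(x)|^2)=O(|g(y)|^2).
$$
By the implicit function theorem, $\dist(\xi,T)=O(|p(\xi)|)$ for $\xi$ near any given point of $T$. Hence $\dist(P(y),T)=O(|g(y)|^2)$ near each zero of $g$.

Now write $S=T_1\cup\dots\cup T_J$, with maps $P_j,g_j$ as above in disjoint sets of variables. Choose polynomials $\chi_j$ in a new variable $\tau$ with $\chi_j(j)=1$, $\chi_j(i)=0$ for $i\ne j$, and $\chi_j'(i)=0$, where $1\le i,j\le J$. Put
$$
P=\sum_j\chi_j(\tau)P_j,\qquad
g=\Big(\prod_j(\tau-j),\ \chi_1(\tau)g_1,\dots,\chi_J(\tau)g_J\Big).
$$
Then $P(\{g=0\})=S$. Near a zero of $g$ with $\tau=j$, we have $|P-P_j|=O((\tau-j)^2)=O(|g|^2)$ and $|g_j|\le2|g|$. So the semialgebraic function $\dist(P,S)/|g|^2$, set equal to $0$ where $g=0$, is locally bounded. By Lemma \ref{semi}(b), multiplying $g$ by a suitable $K(1+|y|^2)^l$ gives (\ref{Pg}).
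\end{proof}

The degrees of $P$ and $g$ are not controlled. The next lemma lowers them while keeping estimates that hold on the whole parameter space.

\begin{lemma}\label{cubic}
Let $S\subseteq\RR^n$ be nonempty and semialgebraic. On some $\RR^N$ there are a polynomial map $f$ of degree at most $3$, a quadratic polynomial $R\ge1$ and a quartic polynomial $h\ge0$ such that
\begin{equation}
f(\{h=0\})=S,\qquad |f|\le K\sqrt{R(1+h)},\qquad \dist(f,S)\le Kh. \label{fh}
\end{equation}
\end{lemma}

\begin{proof}
Take $P,g$ from Lemma \ref{newton}, and let $D\ge2$ bound their degrees. Let $\mu(y)=(y^\alpha)_{|\alpha|\le D}\in\RR^M$ be the vector of monomials, so that $P={\sf P}\mu$ and $g={\sf G}\mu$ for constant matrices ${\sf P},{\sf G}$.

The new variables are $u,v,w,w'\in\RR^M$, indexed like $\mu$, and $b\in\RR$. Put
$$
s=u_0,\qquad R=1+|v|^2+|w|^2+|w'|^2+b^2.
$$
The vectors $u,v,w,w'$ will approximate $s\mu,\ \mu,\ \mu/s,\ \mu/s^2$. For each $\alpha$ with $2\le|\alpha|\le D$, fix an index $i$ with $\alpha_i>0$. Define
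$$
\rho_\alpha=su_\alpha-u_{e_i}u_{\alpha-e_i},\qquad
\sigma=sv-u,\qquad \sigma'=sw-v,\qquad \sigma''=sw'-w,
$$
$$
h=|\rho|^2+|\sigma|^2+|\sigma'|^2+|\sigma''|^2+(s-R)^2+|{\sf G}v|^2,\qquad \varepsilon=\sqrt h.
$$
When $s\ne0$, put $y_i=u_{e_i}/s$ and $\mu=\mu(y)$. Then
\begin{equation}
u_\alpha/s=y_i\,u_{\alpha-e_i}/s+\rho_\alpha/s^2. \label{rec}
\end{equation}
Iterating gives $u/s=\mu+s^{-2}{\sf T}(\mu)\rho$, where ${\sf T}(\xi)$ is a matrix whose $(\alpha,\beta)$ entry is either $\xi_{\alpha-\beta}$ or $0$ in a fixed pattern. Since ${\sf T}$ is linear and $u/s=v-\sigma/s$,
\begin{equation}
\mu=v-\sigma/s-{\sf T}(\mu/s^2)\rho. \label{exact}
\end{equation}
Replacing $1/s$ and $\mu/s^2$ by their intended approximations, we define
\begin{equation}
f={\sf P}\big(v-w_0\sigma-{\sf T}(w')\rho\big). \label{f}
\end{equation}
This map has degree at most $3$ and satisfies $|f|\le K\sqrt R\,(1+\varepsilon)$, which is the second assertion of (\ref{fh}).

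If $h=0$, then $s=R\ge1$, $v=\mu$, $g(y)=0$ and $f=P(y)\in S$. Conversely, given a zero $y$ of $g$, take $s\ge1+3|\mu(y)|^2$, put $(u,v,w,w')=(s\mu,\mu,\mu/s,\mu/s^2)$, and choose $b$ so that $R=s$. Then $h=0$ and $f=P(y)$. This proves the first assertion.

For the third, suppose first that $\varepsilon\ge R/2$. Then $\varepsilon\ge1/2$, and
$$
\dist(f,S)\le|f|+\dist(0,S)\le K\sqrt\varepsilon\,(1+\varepsilon)+K\le K\varepsilon^2.
$$
Suppose next that $\varepsilon<R/2$. Since $|s-R|\le\varepsilon$, we have $s>R/2$, so $s>1/2$ and $s>\varepsilon$. Consequently
$$
|u/s|\le|v|+\varepsilon/s\le R+1\le4s,\qquad |\rho_\alpha|/s^2\le2.
$$
If $|y_i|\ge4$, then (\ref{rec}) gives $|u_{je_i}/s|\ge(|y_i|/2)^j$ for $1\le j\le D$ by induction, whence $|y_i|^D\le2^{D+2}s$. It follows that $|\mu|\le Ks$, and (\ref{exact}) yields $|v-\mu|\le K\varepsilon$. From $w=(v+\sigma')/s$ and $w'=(w+\sigma'')/s$ we then get
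$$
|w-\mu/s|\le K\varepsilon,\qquad |w'-\mu/s^2|\le K\varepsilon.
$$
As $\mu_0=1$, comparison of (\ref{exact}) and (\ref{f}) shows that
$$
|f-P(y)|=\big|{\sf P}\big((1/s-w_0)\sigma+{\sf T}(\mu/s^2-w')\rho\big)\big|\le K\varepsilon^2.
$$
Also $|g(y)|\le|{\sf G}v|+K|v-\mu|\le K\varepsilon$. Now (\ref{Pg}) gives $\dist(f,S)\le K\varepsilon^2$.
\end{proof}

An {\it escape curve} of $S\subseteq\RR^n$ is an even polynomial map $\gamma:\RR\to\RR^n$ such that
$$
\gamma(0)=0,\qquad \BB(\gamma(t),t)\subseteq S\quad\mbox{for all }t\ge1.
$$
Let $\kappa(S)$ be the least degree of an escape curve, or $\infty$ if there is none. If $S\ne\RR^n$, then $\kappa(S)\ge2$.

\begin{theorem}\label{factor}
Let $S\subsetneq\RR^n$ be a convex semialgebraic set with nonempty interior.
\begin{enumerate}
\item[{\rm(a)}] $\kappa(S)\le\delta(S)\le3\kappa(S)$.
\item[{\rm(b)}] If there is a vector $e$ with $\BB(te,t)\subseteq S$ for all $t\ge1$, then $\delta(S)\le4$.
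\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the lower bound. Let $F:\RR^N\to\RR^n$ have degree $d$ and image $S$, and let $\nu$ be the uniform probability measure on the unit ball of $\RR^N$. Then
$$
\gamma_0(t)=\int F(tz)\,d\nu(z)
$$
is an even polynomial map of degree at most $d$. Let $\ell(x)=\langle a,x\rangle+b$ be nonnegative on $S$, with $|a|=1$, and write $\ell(F(z))=\sum p_\alpha z^\alpha$. All norms on the polynomials of degree at most $d$ are equivalent, so for $t\ge1$,
$$
\ell(\gamma_0(t))=\int|\ell(F(tz))|\,d\nu(z)\ge c\max_\alpha t^{|\alpha|}|p_\alpha|\ge ct\max_{\alpha\ne0}|p_\alpha|.
$$
The last maximum is a continuous function of the unit vector $a$ alone, and it never vanishes because $S$ lies in no hyperplane. Thus $\ell(\gamma_0(t))\ge ct$ with $c$ independent of $\ell$. By convexity, the open ball of radius $ct$ about $\gamma_0(t)$ lies in $S$. Hence $\gamma_0(Kt)-\gamma_0(0)$ is an escape curve for large $K$, and $\kappa(S)\le d$.

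Both upper bounds use the following implication, in which $0<\lambda\le1$:
\begin{equation}
\BB(p,t)\subseteq S\quad\mbox{and}\quad |x|+\dist(x,S)/\lambda<t
\qquad\Longrightarrow\qquad x+\lambda p\in S. \label{mix}
\end{equation}
To see it, choose $x'\in S$ with $|x|+|x-x'|/\lambda<t$ and put $\xi=x+(1-\lambda)(x-x')/\lambda$. Then $|\xi|<t$ and $x+\lambda p=(1-\lambda)x'+\lambda(p+\xi)\in S$.

Take $f,R,h$ from Lemma \ref{cubic}. Suppose that $\kappa=\kappa(S)$ is finite, and let $\gamma(t)=\sum_{j=1}^{\kappa/2}\gamma_jt^{2j}$ be an escape curve. For a constant $a\ge1$, put $\lambda=h/(1+h)$, $t=a\sqrt{R(1+h)}$, and
\begin{equation}
F=f+\lambda\gamma(t)=f+\sum_{j=1}^{\kappa/2}a^{2j}hR^j(1+h)^{j-1}\gamma_j. \label{F}
\end{equation}
The $j$th term is a polynomial of degree at most $6j$, so $\deg F\le3\kappa$. Where $h=0$ we have $F=f$, and these points cover exactly $S$. By (\ref{fh}),
$$
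\dist(f,S)/\lambda\le2K\quad(0<h\le1),\qquad
\dist(f,S)/\lambda\le2|f|+2\dist(0,S)\quad(h\ge1).
$$
Hence $|f|+\dist(f,S)/\lambda\le K\sqrt{R(1+h)}$ wherever $h>0$. For $a>K$, (\ref{mix}) shows that $F$ maps these points into $S$ too. This proves (a).

For (b), take $F=f+ahe$ with $a>2K$, where $K$ is the constant in (\ref{fh}). At a point with $h>0$, apply (\ref{mix}) with $t=\max\{1,ah,2|f|\}$, $p=te$ and $\lambda=ah/t$.
\end{proof}

\section{General solutions of $L(x)\lge(\succ)\,0$ and their degrees}

In this section a {\it system of LMIs} consists of finitely many inequalities $L^{(i)}(x)\lge0$ or $L^{(i)}(x)\succ0$, where the $L^{(i)}$ are affine maps from a finite-dimensional real affine space to Hermitian matrices. Its {\it total order} is the sum of the orders of these matrices. Linear equations, such as the condition $AXB=(AXB)^*$ implicit in $AXB\lge C$, are absorbed into the affine space.

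\begin{lemma}\label{chain}
Let $\Lambda:\RR^n\to\CC^m_{\rm H}$ be linear, and suppose that $S=\{x:I+\Lambda(x)\lge0\}$ is wide. Then at least one of the following is true.
\begin{enumerate}
\item[{\rm(i)}] $\Lambda(e)\succ0$ for some $e$.
\item[{\rm(ii)}] There is an even polynomial map $\gamma$ with $\gamma(0)=0$ and $\deg\gamma\le2^{m-1}$ such that $I+\Lambda(\gamma(t)+\xi)\lge cI$ whenever $t\ge1$ and $|\xi|\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $0$ is an interior point of $S$, every nonzero linear function is unbounded on $S$. We use induction on $m$. If $\Lambda=0$, take $\gamma=0$. Otherwise $\Lambda(S)=\{Y\in\Lambda(\RR^n):I+Y\lge0\}$ is closed, convex and unbounded, so it contains a ray from $0$. This gives $E=\Lambda(e)\lge0$ with $E\ne0$. If $E\succ0$, as it must be when $m=1$, then (i) holds.

In the remaining case, let $\Lambda'$ be the compression of $\Lambda$ to $\ker E$, which has dimension $m'$ with $1\le m'<m$. The set $\{x:I+\Lambda'(x)\lge0\}$ contains $S$ and so is wide. If $\Lambda'(e')\succ0$ for some $e'$, then $\Lambda(e'+Ke)\succ0$ for large $K$ by a Schur complement.

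Otherwise, induction gives a curve $\gamma_1$ as in (ii) for $\Lambda'$, of degree at most $d=2^{m'-1}$. For $t\ge1$ and $|\xi|\le t$, the matrix $Z=I+\Lambda(\gamma_1(t)+\xi)$ has norm at most $Kt^d$, and its compression to $\ker E$ is at least $cI$. The Schur complement of this block in $Z-\frac c2I$ has norm at most $Kt^{2d}$. Hence $Z+at^{2d}E\lge\frac c2I$ for a large constant $a$. The curve $\gamma(t)=\gamma_1(t)+at^{2d}e$ satisfies (ii), because $2d\le2^{m-1}$.
\end{proof}

\begin{theorem}\label{upper}
Let $S$ be the solution set of a feasible system of LMIs of total order $m$. The following statements are equivalent:
\begin{enumerate}
\item[{\rm(i)}] The system has a polynomial general solution.
\item[{\rm(ii)}] $S$ is wide.
\item[{\rm(iii)}] $\delta(S)\le\max\{4,\ 3\cdot2^{m-1}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only (ii)$\Rightarrow$(iii) needs an argument. Identify the affine hull of $S$ with $\RR^n$ so that $0$ is an interior point of $S$. If $S=\RR^n$, then $\delta(S)\le1$, so assume that $S\ne\RR^n$.

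Let $L$ be the direct sum of the $L^{(i)}$. For $v\in\ker L(0)$, the linear function $v^*L(x)v$ is nonnegative near $0$ and hence zero. So $L(x)v=0$ near $0$, and therefore for all $x$. A fixed congruence thus brings $L(x)$ to the form $(I+\Lambda(x))\oplus0$, with $\Lambda$ linear and of order at most $m$. If $I+\Lambda(x)\succ0$, then $L(x)\lge cL(0)$ for some $c>0$, so $x$ also satisfies the strict inequalities of the system. Hence
$$
\{x:I+\Lambda(x)\succ0\}\subseteq S\subseteq\{x:I+\Lambda(x)\lge0\}.
$$
The set on the right is wide, so Lemma \ref{chain} applies. In case (i) of that lemma, a large multiple of $e$ satisfies the hypothesis of Theorem \ref{factor}(b), and $\delta(S)\le4$. In case (ii), $\kappa(S)\le2^{m-1}$, and Theorem \ref{factor}(a) gives $\delta(S)\le3\cdot2^{m-1}$.
\end{proof}

We now show that this bound cannot be lowered for any $m\ge3$.

\begin{theorem}\label{sharp}
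Let $m\ge3$, and let $S$ be the solution set of {\rm(\ref{Lm})}. Then $\delta(S)=3\cdot2^{m-1}$.
\end{theorem}

\begin{proof}
For $j\ge2$, the leading submatrix of $L_m(x)$ of order $j$ involves only $x_1,\dots,x_j$, and $x_j$ occurs only as its last diagonal entry. So $L_m(x)\succ0$ when $x_1$ is arbitrary and $x_2,\dots,x_m$ are successively large. By Lemma \ref{wide} and Theorem \ref{upper}, $\delta(S)\le3\cdot2^{m-1}$.

Let $F=(F_1,\dots,F_m)$ be a polynomial general solution. Evaluating $v^*L_m(x)v$ at $v=e_1-e_2,\ e_1-e_3,\ e_2-e_3$ and $e_2+e_3$ shows that
$$
\ell_1=1-2x_1+x_2,\quad \ell_2=1-2x_2+x_3,\quad
\ell_3=x_2+x_3-2x_1,\quad \ell_4=x_2+x_3+2x_1
$$
are nonnegative on $S$. Hence the gradient of $\ell_i\circ F$ vanishes at each zero of $\ell_i\circ F$. Moreover,
\begin{equation}
4x_1=\ell_4-\ell_3,\qquad 4x_1=4-3\ell_1-\ell_2+\ell_3. \label{ident}
\end{equation}
The points $(0,\dots,0)$ and $(1,\dots,1)$ lie in $S$, since $L_m$ equals $e_1e_1^*$ at the first and the all-ones matrix at the second. Write them as $F(z)$ and $F(z')$. The functions $\ell_3,\ell_4$ vanish at the first point, and $\ell_1,\ell_2,\ell_3$ vanish at the second. By (\ref{ident}),
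$$
\nabla F_1(z)=\nabla F_1(z')=0,\qquad F_1(z)=0,\qquad F_1(z')=1.
$$
So $F_1$ has two critical values, and $\deg F_1\ge3$ by Lemma \ref{poly}(c).

The principal minor in rows $1$ and $j$ gives $F_{j-1}^2\le F_j$ for $2\le j\le m$. By Lemma \ref{poly}(a), $\deg F_m\ge2^{m-1}\deg F_1\ge3\cdot2^{m-1}$.
\end{proof}

\begin{corollary}
Neither constant in Theorem {\rm\ref{factor}(a)} can be improved, even for solution sets of LMIs.
\end{corollary}

\begin{proof}
The set in Theorem \ref{sharp} has $\delta>4$, so the proof of Theorem \ref{upper} gives $\kappa\le2^{m-1}$. Hence $\delta=3\kappa$. The solution set $\{x_2\ge x_1^2\}$ of $L_2(x)\lge0$ is the image of $(u,v)\mapsto(u,u^2+v^2)$, so it has $\delta=\kappa=2$.
\end{proof}

One of the systems proposed in the last section of \cite{T} is $AXA^*\lge B$, $CXC^*\lge D$. Degree two already fails for it when $A=C=I$.

\begin{corollary}
Let $B,D\in\CC^m_{\rm H}$, and let $S=\{X\in\CC^m_{\rm H}:X\lge B,\ X\lge D\}$. If $B-D$ is indefinite, then $\delta(S)=4$.
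\end{corollary}

\begin{proof}
Theorem \ref{factor}(b), with $e$ a large multiple of $I$, gives $\delta(S)\le4$. Translate so that $D=0$, and choose a unit vector $v$ with $v^*Bv=0$ and $Bv\ne0$. If $X\in S$ and $v^*Xv=0$, then $Xv=(X-B)v=0$, which is impossible. However, for every $\varepsilon>0$, the matrix $\varepsilon vv^*+a(I-vv^*)$ lies in $S$ when $a$ is large. So $v^*Xv$ has the unattained infimum $0$ on $S$. By Lemma \ref{poly}(b) and (c), this excludes degrees up to $3$.
\end{proof}

\section{General solutions of systems $A_iXB_i\lge C_i$ and their degrees}

For two inequalities, the doubling of degrees in Lemma \ref{chain} can be avoided. The reason is that the pair is governed by a single matrix pencil.

\begin{lemma}\label{pencil}
Let $G,H\in\CC^{p\times k}$, and put ${\cal H}=\{Y\in\CC^k_{\rm H}:GYH^*=HYG^*\}$. There are a matrix $E\lge0$ and an even polynomial map $\Gamma:\RR\to{\cal H}$, with $\Gamma(0)=0$ and $\deg\Gamma\le2\lceil k/2\rceil$, such that
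\begin{enumerate}
\item[{\rm(a)}] $I+\Gamma(t)\lge c(I+t^2E)$ for all $t\ge1$;
\item[{\rm(b)}] for each $v\in\ker E$, the function $v^*Yv$ is bounded on $\{Y\in{\cal H}:I+Y\lge0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $U,V$ from Lemma \ref{kron}, rescaled so that $VV^*\preccurlyeq I$. The space attached to $(UGV,UHV)$ is $V^{-1}{\cal H}(V^{-1})^*$. If $E,\Gamma$ serve for that space, then $VEV^*$ and $V\Gamma V^*$ serve for ${\cal H}$. Indeed, (a) follows from $cI\preccurlyeq VV^*\preccurlyeq I$, and (b) follows because $I+VYV^*\lge0$ implies $I+Y/K\lge0$. We may therefore assume that $(G,H)$ is a direct sum as in Lemma \ref{kron}.

Consider first a single block with $k$ columns. We obtain (a) with a diagonal projection $E$ such that
\begin{equation}
E_{ii}=0\quad\Longrightarrow\quad Y_{ii}=0\mbox{ for all }Y\in{\cal H}. \label{diag}
\end{equation}
For kind (i), ${\cal H}$ consists of all real Hankel matrices. Take $E=I$ and $\Gamma(t)=t^2[1/(i+j-1)]_{i,j}$, using the positive definite Hilbert matrix.

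For kind (ii), the equations are $Y_{i,j-1}=Y_{i-1,j}$ for $1\le i,j\le k+1$, with entries outside the matrix read as zero. They force $Y=0$. For kind (iii), the equation is $Y(\bar\lambda I+N_k^*)=(\lambda I+N_k)Y$, which also forces $Y=0$ because the two coefficient matrices have disjoint spectra. In both cases take $E=0$ and $\Gamma=0$.

For kind (iv), ${\cal H}$ is the space (\ref{hankel}). Put $r=\lfloor k/2\rfloor$ and $E=0_r\oplus I_{k-r}$, so that (\ref{diag}) holds. Set $y_s=0$ for odd $s$, and choose $y_{2r+2},\dots,y_{2k}$ successively large. This gives $Y_0\in{\cal H}$ with $I-E+Y_0\lge cI$. Put
$$
D_t=\operatorname{diag}(t^{1-r},t^{2-r},\dots,t^{k-r}),\qquad
\Gamma(t)=\tfrac12D_tY_0D_t=\tfrac12\big[y_{i+j}t^{i+j-2r}\big]_{i,j}.
$$
This is an even polynomial curve in ${\cal H}$ of degree $2(k-r)=2\lceil k/2\rceil$ that vanishes at $0$. For $t\ge1$,
$$
I+2\Gamma(t)\lge D_t(I-E+Y_0)D_t\lge cD_t^2\lge ct^2E.
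$$
Adding $I$ and halving gives (a).

In general, take the direct sums of these $E$ and $\Gamma$. Then $\Gamma(t)\in{\cal H}$, and (a) and the degree bound hold. The diagonal blocks of any $Y\in{\cal H}$ satisfy the equations of the individual blocks, so (\ref{diag}) holds too. If $I+Y\lge0$, its compression to $\ker E$ is thus positive semidefinite with unit diagonal. This proves (b).
\end{proof}

\begin{theorem}\label{count}
The largest finite degrees $\Delta_k(m)$ for the systems {\rm(\ref{system})} satisfy
\begin{enumerate}
\item[{\rm(a)}] $\Delta_1(m)=2$;
\item[{\rm(b)}] $m\le\Delta_2(m)\le6m$;
\item[{\rm(c)}] $2^{\lfloor m/3\rfloor+1}\le\Delta_k(m)\le3\cdot2^{km-1}$ for $k\ge3$ and $m\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Tian's formula (\ref{tian}) together with the scalar example $x\ge0$.

\smallskip
{\it Upper bound in} (b). Let $S$ be the solution set of two inequalities (\ref{system}), with $\delta(S)<\infty$. Then $S$ is wide, and we may assume that it is not an affine space. Take a relative interior point $X_0$ of $S$ and put $Z_i=A_iX_0B_i-C_i\lge0$. The linear span of $S-X_0$ is
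$$
{\cal D}=\{X: A_iXB_i\mbox{ is Hermitian and }\R(A_iXB_i)\subseteq\R(Z_i),\ i=1,2\}.
$$
One inclusion is the kernel argument in the proof of Theorem \ref{upper}. The other holds because $X_0+X\in S$ for all small $X\in{\cal D}$.

Choose $T_i$ of full column rank with range $\R(Z_i)\cap\R(A_i)\cap\R(B_i^*)$, scaled so that $T_iT_i^*\preccurlyeq Z_i$. For $X\in{\cal D}$, write $A_iXB_i=T_iY_iT_i^*$ and put $\Lambda(X)=Y_1\oplus Y_2$, a Hermitian matrix of order at most $2m$. The condition $X_0+X\in S$ means $Z_i+T_iY_iT_i^*\lge0$ for $i=1,2$. Hence
\begin{equation}
I+\Lambda(X)\lge0\quad\Longrightarrow\quad X_0+X\in S\quad\Longrightarrow\quad KI+\Lambda(X)\lge0. \label{sand}
\end{equation}
By Lemma \ref{pair}, with $T_i$ absorbed into $P_i$ and $Q_i$, the space $\Lambda({\cal D})$ consists of all Hermitian $Y_1\oplus Y_2$ with $P_1Y_1Q_1^*=P_2Y_2Q_2^*$. Put
$$
G=\begin{bmatrix}P_1&0\\0&Q_2\end{bmatrix},\quad
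H=\begin{bmatrix}0&P_2\\Q_1&0\end{bmatrix},\quad\mbox{so that}\quad
G(Y_1\oplus Y_2)H^*=\begin{bmatrix}0&P_1Y_1Q_1^*\\Q_2Y_2P_2^*&0\end{bmatrix}.
$$
Thus $\Lambda({\cal D})$ is the set of block diagonal matrices in the space ${\cal H}$ of Lemma \ref{pencil}. With sign matrices $J,J'$ of the form $I\oplus(-I)$, we have $GJ=J'G$ and $HJ=-J'H$, so $J{\cal H}J={\cal H}$. Take $E,\Gamma$ from that lemma and put
$$
\bar E=\tfrac12(E+JEJ),\qquad \bar\Gamma=\tfrac12(\Gamma+J\Gamma J).
$$
Then $\bar\Gamma$ takes values in $\Lambda({\cal D})$, has degree at most $2m$, and satisfies $I+\bar\Gamma(t)\lge c(I+t^2\bar E)$ for $t\ge1$.

Let $v\in\ker\bar E\subseteq\ker E$. By (\ref{sand}) and Lemma \ref{pencil}(b), $v^*\Lambda(X)v$ is bounded on $S-X_0$. Since $S$ is wide, this function vanishes on ${\cal D}$. So the compression of every $\Lambda(X)$ to $\ker\bar E$ is zero. For an arbitrary vector $v$ with component $v'$ orthogonal to $\ker\bar E$, and for $X\in{\cal D}$ with $|X|\le t$, it follows that
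$$
|v^*\Lambda(X)v|\le Kt\,|v|\,|v'|\le\tfrac c2|v|^2+Kt^2\,v^*\bar Ev.
$$
Therefore $I+\bar\Gamma(at)+\Lambda(X)\lge0$ for a large constant $a$, all $t\ge1$ and all $|X|\le t$. Lift $\bar\Gamma(at)$ to ${\cal D}$ by a linear right inverse of $\Lambda:{\cal D}\to\Lambda({\cal D})$. By (\ref{sand}), the result is an escape curve of $S-X_0$ of degree at most $2m$. Theorem \ref{factor}(a) gives $\delta(S)\le6m$.

\smallskip
{\it Lower bound in} (b). By (a) we may assume that $m\ge2$. Consider
\begin{equation}
X\lge-I_m,\qquad (I_m+N_m)X\lge-I_m. \label{two}
\end{equation}
Both left sides are Hermitian exactly when $X$ has the form (\ref{hankel}) with $k=m$. Their entries are then $y_{i+j}$ and $y_{i+j}+y_{i+j-1}$. By the observation after (\ref{hankel}), both inequalities hold when $y_{m+1},\dots,y_{2m}$ are successively large. So Lemma \ref{wide} and Theorem \ref{upper} show that a polynomial general solution exists.

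In any such solution, put $d_i=\deg(1+y_{2i})$ and $r=\lfloor m/2\rfloor$. Then $d_r=0$, and $d_{r+1}\ge2$ because $1+y_{2r+2}$ is nonnegative and nonconstant. The principal minors of $I+X$ in rows $i-1$ and $i+1$ give
$$
y_{2i}^2\le(1+y_{2i-2})(1+y_{2i+2}),\qquad r<i<m.
$$
By Lemma \ref{poly}(a), $2d_i\le d_{i-1}+d_{i+1}$. Every difference $d_{i+1}-d_i$ with $r\le i<m$ is therefore at least $2$, and $d_m\ge2(m-r)\ge m$.

\smallskip
{\it Part} (c). The upper bound is Theorem \ref{upper}. For the lower bound, put $l=\lfloor m/3\rfloor$ and $A=\bigoplus_{j=1}^l(jI_3+N_3)$. Let $U$ have rows $(e_{3j+2}-e_{3j})^*$ and let $V$ have columns $e_{3j+2}+e_{3j}$, for $1\le j<l$. For $X\in\CC^{3l\times3l}$, consider
\begin{equation}
X\lge-I_{3l},\qquad AX\lge-I_{3l},\qquad UXV\lge-I_{l-1}, \label{triple}
\end{equation}
omitting the third inequality if $l=1$. The blocks of $A$ have distinct real eigenvalues. So, by (\ref{hankel}), $X$ and $AX$ are Hermitian exactly when
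$$
X=\bigoplus_{j=1}^l\begin{bmatrix}0&0&a_j\\0&a_j&b_j\\a_j&b_j&c_j\end{bmatrix},
\qquad\mbox{and then}\qquad
AX=\bigoplus_{j=1}^l\begin{bmatrix}0&0&ja_j\\0&ja_j&jb_j+a_j\\ja_j&jb_j+a_j&jc_j+b_j\end{bmatrix},
$$
with real $a_j,b_j,c_j$. The only possibly nonzero entries of $UXV$ are
$$
(UXV)_{jj}=a_{j+1}-c_j,\qquad (UXV)_{j,j+1}=b_{j+1},\qquad (UXV)_{j+1,j}=-b_{j+1}.
$$
Thus the third inequality says that $b_j=0$ for $1<j<l$ and $a_{j+1}\ge c_j-1$ for $1\le j<l$.

Order the remaining coordinates as $a_1,b_1,c_1,a_2,\dots,c_l$. All three inequalities hold if $a_j\ge0$, $a_{j+1}\ge c_j$, and each $c_j$ is large in terms of $a_j,b_j$. By Lemma \ref{wide} and Theorem \ref{upper}, a polynomial general solution exists. In any such solution, $a_1\ge-1$ is nonconstant, so $\deg a_1\ge2$. The first and third inequalities give
$$
a_j^2\le1+c_j\quad(1\le j\le l),\qquad 1+c_j\le2+a_{j+1}\quad(1\le j<l).
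$$
By Lemma \ref{poly}(a), $\deg c_l\ge2^l\deg a_1\ge2^{l+1}$.
\end{proof}

\section{Concluding remarks}

The quadratic general solutions of (\ref{three}) depend on there being a single inequality. Adding a second inequality $A_2XB_2\lge C_2$ can force a degree proportional to the order, and adding a third can force an exponential degree. Some of the extensions proposed in \cite{T} have instances with no polynomial general solution at all. For example, with $A=[I,0]^*$, $B=[0,I]$ and $C=-I$, the inequality $AXB+(AXB)^*\lge C$ defines the unit ball of the spectral norm, which is not wide. Our lower bounds concern formulas that are polynomial in free parameters. They do not exclude formulas that invert the parameters, take their square roots, or restrict them to be contractions.

We leave three questions open.
\begin{enumerate}
\item[(a)] What are the exact values of $\Delta_2(m)$ and $\Delta_3(m)$?
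\item[(b)] Theorem \ref{count} concerns the first inequality in (\ref{three}). How many inequalities of the second or third kind are needed to force an exponential degree?
\item[(c)] Can the degree in Theorem \ref{upper} be achieved with a number of parameters that is polynomial in $m$ and $\dim S$? The construction in Section 3 gives no such bound.
\end{enumerate}

\end{document}
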